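# On the error bound for metrically $C$-increasing mappings: continuous and Lipschitz solution operators without concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uderzo proved that the inclusion $F(x)\subseteq C$, with $C$ a closed convex cone, is solvable and satisfies a global error bound when $F$ is lower semicontinuous and metrically $C$-increasing on a complete metric space. He later obtained solutions depending continuously on a parameter when $F$ is also $C$-concave. It is shown here that the first result needs neither completeness nor semicontinuity. In the second, concavity is replaced by the condition that a local concavity defect be smaller than the rate of increase. The error bound is then realized by a continuous retraction onto the solution set, and both the threshold and the constant are sharp. For Lipschitz data in finite dimensions, the retraction can be chosen globally Lipschitz in the point and the parameter, with a constant independent of any modulus of smoothness. This last statement fails in Hilbert space. Applications to decision rules and exact penalization are given.

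## 1. Introduction

An error bound guarantees that a point which almost satisfies a constraint is close to a feasible point. When the constraint depends on a parameter, one usually needs more: the feasible point should vary regularly with the parameter and with the point being corrected. This paper studies that question for the generalized equation

$$\text{find } x\in X \text{ such that } F(p,x)\subseteq C. \tag{GE$_p$}$$

Here $F:P\times X\rightrightarrows\mathbb Y$ is a set-valued mapping and $C$ is a closed convex cone in a normed space $\mathbb Y$. The solution set is denoted by $\mathcal S(p)$, or by $\mathcal S$ if there is no parameter. A mapping $s:P\times X\to X$ is called a *solution operator of rate* $\gamma>0$ if

$$s(p,x)\in\mathcal S(p)\quad\text{and}\quad d(s(p,x),x)\le\frac{\operatorname{exc}(F(p,x),C)}{\gamma},\qquad\forall (p,x)\in P\times X. \tag{1}$$

Thus $s(p,\cdot)$ fixes the points of $\mathcal S(p)$, and its displacement yields a global error bound.

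**Example 1.1.** (i) A robust cone constraint, $f(p,x,\omega)\in C$ for all $\omega\in\Omega$, corresponds to $F(p,x)=f(p,x,\Omega)$. A Lipschitz solution operator turns any Lipschitz decision rule $p\mapsto x(p)$ into a feasible Lipschitz rule.

(ii) Let $h\in C^1(\mathbb R^n)$ satisfy $0<\kappa\le\|\nabla h\|\le L$, and consider the inequality $h(x)\le0$. A pseudo-gradient flow gives a continuous solution operator, but the usual Lipschitz estimates for it depend on the oscillation of $\nabla h$. Theorem 4.5 gives an operator whose Lipschitz constant depends only on $n,\kappa,L$ and the prescribed rate $\gamma<\kappa$.

The starting point is [15, Theorem 4.2]. It states that, if $X$ is complete and $F$ is lower semicontinuous and metrically $C$-increasing on $X$, then $\mathcal S\neq\varnothing$ and

$$\operatorname{dist}(x,\mathcal S)\le\frac{\operatorname{exc}(F(x),C)}{\operatorname{inc}(F;X)-1}. \tag{2}$$

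Local parametric versions under slope conditions appear in [16]. The strongest global extension known to me is [17]. There, increase is required only at small scales and at infeasible points [17, Proposition 3.1]. A continuous selection of $\mathcal S$ is obtained when each $F(p,\cdot)$ is $C$-concave [17, Theorem 3.4]; see also [18]. Concavity makes the sets $\mathcal S(p)$ convex, so it excludes most instances of Example 1.1.

These results are strengthened in three steps.

- Theorem 4.1 proves (2), by an elementary argument, without completeness or semicontinuity.
- Theorem 4.2 replaces concavity by the inequality $\operatorname{def}F<\kappa$, where $\operatorname{def}F$ is a concavity defect and $\kappa$ is the rate of increase (the denominator in (2), or a slope bound). The defect vanishes for concave data and for smooth data. Every rate $\gamma<\kappa-\operatorname{def}F$ is attained continuously.
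- Theorem 4.5, the principal result, attains the same rates with globally Lipschitz solution operators in finite dimensions.

The paper is arranged as follows. Section 2 collects the tools. Section 3 recalls metric $C$-increase and introduces the concavity defect. Section 4 contains the three theorems, with examples showing their sharpness. Section 5 gives two applications.

## 2. Technical preliminaries

Throughout, $\mathbb Y$ is a real normed space and $C\ne\mathbb Y$ is a closed convex cone. Set-valued mappings have nonempty values. For sets $A,D$ in a metric space, put
$$B(A,r)=\{z:\operatorname{dist}(z,A)\le r\},\qquad \operatorname{exc}(A,D)=\sup_{a\in A}\operatorname{dist}(a,D),$$
and write $B(x,r)$ for a closed ball. Products carry the maximum metric, paracompact spaces are Hausdorff, and $t^+=\max\{t,0\}$. Lower and upper semicontinuous are abbreviated to l.s.c. and u.s.c.

A signed form of the excess will be needed. Let $K$ be the set of norm-one functionals in $\mathbb Y^*$ that are nonpositive on $C$. It is nonempty by separation. For $\varnothing\neq A\subseteq\mathbb Y$ define
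$$\nu(A)=\sup\{\langle y^*,y\rangle:\ y^*\in K,\ y\in A\}\in(-\infty,+\infty].$$
This is the supremum over $A$ of the oriented distance of [7]. Part (iii) of the next lemma is a form of Rådström's cancellation law [13].

**Lemma 2.1.** *Let $A,D\subseteq\mathbb Y$ be nonempty and let $r,t\ge0$. Then:*

*(i) $\operatorname{exc}(A,C)=\nu(A)^+$; in particular, $A\subseteq C$ if and only if $\nu(A)\le0$;*

*(ii) $\nu(B(A,r))=\nu(A)+r$;*

*(iii) if $B(A,t)\subseteq B(\operatorname{conv}D+C,r)$, then $\nu(A)+t\le\nu(D)+r$.*

*Proof.* For $y^*\in K$ and $c\in C$ one has $\langle y^*,y\rangle\le\|y-c\|$. If $y\notin C$, separating $C$ from the open ball with centre $y$ and radius $\operatorname{dist}(y,C)$ gives $y^*\in K$ with $\langle y^*,y\rangle\geq\operatorname{dist}(y,C)$. This proves (i).

The supremum of a norm-one functional over $B(A,r)$ exceeds its supremum over $A$ by exactly $r$, which gives (ii). Finally, $\nu$ is monotone and $\nu(\operatorname{conv}D+C)=\nu(D)$, so (iii) follows from (ii). ∎

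With $F$ we associate the residuals
$$g(p,x)=\nu(F(p,x)),\qquad \phi(p,x)=g(p,x)^+=\operatorname{exc}(F(p,x),C).$$

**Remark 1.** (i) If $F(p,\cdot)$ is l.s.c., then so is $g(p,\cdot)$. Indeed, $g(p,x)>m$ means that $F(p,x)$ meets one of the open half-spaces $\{\langle y^*,\cdot\rangle>m\}$, $y^*\in K$.

(ii) The mapping $F(\cdot,x)$ is *Hausdorff $C$-u.s.c.* if, for every $q$ and $\epsilon>0$, one has $F(p,x)\subseteq B(F(q,x)+C,\epsilon)$ for $p$ near $q$. In this case $g(\cdot,x)$ is u.s.c., by Lemma 2.1(iii).

(iii) Likewise, if $F$ is $L$-Lipschitz for the Hausdorff distance and $g$ is finite at one point, then $g$ is finite and $L$-Lipschitz.

(iv) The *scalar case* means $\mathbb Y=\mathbb R$, $C=(-\infty,0]$ and $F$ single-valued. Then $F(p,x)=\{g(p,x)\}$.

The strong slope of a function $h$ at a point where it is finite is
$$|\nabla h|(x)=\limsup_{u\to x,\ u\neq x}\frac{(h(x)-h(u))^+}{d(u,x)}.$$
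The slope of $g(p,\cdot)$ is written $|\nabla_xg|$. The following decrease principle is standard (compare [2]).

**Lemma 2.2.** *Let $X$ be a Banach space and let $h:X\to(-\infty,+\infty]$ be l.s.c., with $|\nabla h|\ge\kappa$ on $\{0<h<+\infty\}$. Suppose that $0<\kappa'<\kappa$, $h(x)\le\mu<+\infty$ and $0<\kappa'r<\mu$. Then there is $u$ with $\|u-x\|<r$ and $h(u)<\mu-\kappa'r$.*

*Proof.* Choose $k\in(\kappa',\kappa)$ and $m$ with $(\mu-kr)^+<m<\mu-\kappa'r$. Put $\psi=\max\{h,m\}$. Ekeland's principle [5] gives a point $u$ which minimizes $\psi+k\|\cdot-u\|$ and satisfies $\psi(u)+k\|u-x\|\le\psi(x)\le\mu$.

If $h(u)>m$, then $\psi=h$ near $u$, so $|\nabla h|(u)\le k$, a contradiction. Hence $h(u)\le m$. Moreover, $\|u-x\|\le(\mu-m)/k<r$. ∎

The Lipschitz theorem requires the parameter space to be finite-dimensional in a metric sense.

**Definition 2.3.** A metric space is *of type $(N,c)$* if, for every $\sigma>0$, it carries a family of $(c/\sigma)$-Lipschitz functions $\psi_i\geq 0$ such that $\sum_i\psi_i=1$, at most $N$ of them are nonzero at any point, and each set $\{\psi_i>0\}$ has diameter at most $\sigma$.

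**Remark 2.** Tent functions show that $\mathbb R$ is of type $(2,2)$. Subsets inherit the type, and a bi-Lipschitz change of metric affects only $c$. A product of spaces of types $(N_1,c_1)$ and $(N_2,c_2)$ is of type $(N_1N_2,c_1+c_2)$. Hence every subset of a finite-dimensional normed space has a type. The definition is a partition-of-unity form of finite Nagata dimension [8].

## 3. Metric $C$-increase and the concavity defect

**Definition 3.1** ([15, 17]). A mapping $F:X\rightrightarrows\mathbb Y$ is *metrically $C$-increasing on $X$* if there is $a>1$ such that, for all $x\in X$ and $r>0$,
$$\exists u\in B(x,r):\quad B(F(u),ar)\subseteq B(F(x)+C,r). \tag{3}$$
The supremum of such $a$ is $\operatorname{inc}(F;X)$. If (3) holds at a given $x$ for all small $r>0$, then $F$ is *$C$-increasing at $x$* with constant $a$.

By Lemma 2.1(iii), inclusion (3) implies
$$g(u)\le g(x)-(a-1)r. \tag{4}$$
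Therefore $C$-increase at $x$ gives $|\nabla g|(x)\ge a-1$ whenever $g(x)$ is finite. Theorems 4.2 and 4.5 will assume only this weaker slope condition.

In the rest of this section $X$ is a normed space.

**Definition 3.2.** The *concavity defect* $\operatorname{def}F$ of $F:P\times X\rightrightarrows\mathbb Y$ is the infimum of the numbers $\theta\ge0$ for which there is a continuous $\delta:P\times X\to(0,+\infty)$ such that
$$F(p,\operatorname{conv}A)\subseteq B(\operatorname{conv}F(p,A)+C,\ \theta r) \tag{5}$$
whenever $0<r\le\delta(p,x)$ and $A\subseteq B(x,r)$ is finite and nonempty. For a mapping without parameter, $P$ is taken to be a point.

The definition is modelled on Michael's paraconvex sets [10] and is related to approximate convexity [11]. By Lemma 2.1(iii), inclusion (5) implies
$$g(p,z)\le\max_{u\in A}g(p,u)+\theta r,\qquad\forall z\in\operatorname{conv}A. \tag{6}$$
In the scalar case, (5) and (6) are equivalent.

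**Example 3.3** (Concave mappings). Suppose that each $F(p,\cdot)$ is $C$-concave, that is,
$$F(p,tx_1+(1-t)x_2)\subseteq tF(p,x_1)+(1-t)F(p,x_2)+C,\qquad \forall x_1,x_2\in X,\ t\in[0,1].$$
Induction on the size of $A$ gives (5) with $\theta=0$ and $\delta\equiv1$. So $\operatorname{def}F=0$.

**Example 3.4** (Smooth robust constraints). Let $P$ be metric and $F(p,x)=f(p,x,\Omega)$. Assume that the Fréchet derivatives $D_xf(\cdot,\cdot,\omega)$, $\omega\in\Omega$, exist and are equicontinuous at each point. Then $\operatorname{def}F=0$.

To see this, fix $\epsilon>0$. Let $2\delta(p,x)$ be the supremum of the radii $\rho\le1$ such that each of these derivatives has oscillation at most $\epsilon$ on $B((p,x),\rho)$. The function $\delta$ is positive and Lipschitz. Let $z=\sum\lambda_iu_i$ be a convex combination of points of $B(x,r)$, with $r\le\delta(p,x)$. In the first-order expansions at $z$ the linear terms cancel, so
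$$\Big\|f(p,z,\omega)-\sum_i\lambda_if(p,u_i,\omega)\Big\|\le2\epsilon r.$$
This is (5) with $\theta=2\epsilon$.

Here the slope condition follows from a Mangasarian–Fromovitz type condition. Suppose that $g(p,x)$ is finite and that a unit vector $v$ satisfies $B(D_xf(p,x,\omega)v,\kappa)\subseteq C$ for all $\omega$. Then $g(p,x+tv)\le g(p,x)-\kappa t+o(t)$, so $|\nabla_xg|(p,x)\ge\kappa$.

Unlike concavity, smallness of the defect survives small Lipschitz perturbations.

**Proposition 3.5.** *If each $G(p,\cdot)$ is $\beta$-Lipschitz for the Hausdorff distance, then $\operatorname{def}(F+G)\le\operatorname{def}F+2\beta$.*

*Proof.* In the situation of (5), take $z\in\operatorname{conv}A$, $y\in F(p,z)$, $w\in G(p,z)$ and $\epsilon>0$. The point $y$ is within $\theta r+\epsilon$ of some $\sum\lambda_jy_j+c$, where the combination is convex, $y_j\in F(p,u_j)$, $u_j\in A$ and $c\in C$.

Since $\|z-u_j\|\le2r$, there are $w_j\in G(p,u_j)$ within $2\beta r+\epsilon$ of $w$. Hence $y+w$ is within $(\theta+2\beta)r+2\epsilon$ of $\sum\lambda_j(y_j+w_j)+c$. Let $\epsilon\to0$. ∎

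## 4. Solvability and error bounds

Inequality (4) is available at every radius, so a solution can be reached in one step.

**Theorem 4.1** (Solvability and global error bound). *Let $X$ be any metric space and let $F:X\rightrightarrows\mathbb Y$. Suppose that:*

*(i) some value of $F$ has finite excess over $C$;*

*(ii) $F$ is metrically $C$-increasing on $X$.*

*Then $\mathcal S\neq\varnothing$, and (2) holds at every $x$ with $\phi(x)<+\infty$. Moreover, for such $x$, every $\rho\ge0$ and every $a\in(1,\operatorname{inc}(F;X))$, there is $u$ with*
$$B(F(u),\rho)\subseteq C,\qquad d(u,x)\le\frac{\phi(x)+\rho}{a-1}.$$

*Proof.* If $\phi(x)+\rho=0$, take $u=x$. Otherwise apply (3) with $r=(\phi(x)+\rho)/(a-1)$. By (4), $g(u)\le-\rho$, and Lemma 2.1 gives $B(F(u),\rho)\subseteq C$. For (2), take $\rho=0$ and let $a$ increase to $\operatorname{inc}(F;X)$. ∎

Hypothesis (i) is necessary for solvability. It is implicit in [15], where $\phi$ is treated as real-valued. Taking $\rho>0$ shows that (i) and (ii) force $\operatorname{int}C\ne\varnothing$. The next theorem has no such restriction.

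**Theorem 4.2** (Continuous solution operators). *With reference to $(\mathrm{GE}_p)$, let $\kappa>0$ and suppose that:*

*(i) $P$ is paracompact and $X$ is a Banach space;*

*(ii) each $F(p,\cdot)$ is l.s.c. and each $F(\cdot,x)$ is Hausdorff $C$-u.s.c.;*

*(iii) $|\nabla_xg|\ge\kappa$ on $\{0<g<+\infty\}$;*

*(iv) $\operatorname{def}F<\kappa$.*

*Let $0<\gamma<\kappa-\operatorname{def}F$. Let $x_0:P\to X$ and $\mu_0:P\to[0,+\infty)$ be continuous, with $\phi(p,x_0(p))\le\mu_0(p)$ for all $p$. Then there is a continuous $\hat x:P\to X$ such that*
$$\hat x(p)\in\mathcal S(p),\qquad\|\hat x(p)-x_0(p)\|\le\mu_0(p)/\gamma,\qquad\forall p\in P.$$
*In particular, if $P$ is metrizable and $\phi$ is finite and continuous, there is a continuous solution operator of rate $\gamma$.*

*Proof.* Choose $\theta>\operatorname{def}F$ with $\kappa':=\gamma+\theta<\kappa$, and let $\delta$ be as in Definition 3.2. Assume first that $\mu_0>0$ everywhere.

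We construct continuous $x_k$ and $\mu_k>0$ with $g(p,x_k(p))\le\mu_k(p)$. Given such a pair, set
$$r_k(p)=\min\{\delta(p,x_k(p)),\ \mu_k(p)/\kappa\}.$$
This function is continuous, and $0<\kappa'r_k<\mu_k$. For each $q\in P$, Lemma 2.2 gives $u_q\in X$ such that the inequalities
$$\|u_q-x_k(p)\|<r_k(p),\qquad g(p,u_q)<\mu_k(p)-\kappa'r_k(p) \tag{7}$$
hold at $p=q$. By Remark 1(ii), they hold on an open neighbourhood $U_q$ of $q$.

Take a locally finite partition of unity $(\lambda_q)$ subordinate to $(U_q)$ and define
$$x_{k+1}=\sum_q\lambda_qu_q,\qquad\mu_{k+1}=\mu_k-\gamma r_k>0.$$
For fixed $p$, the finite set $\{u_q:\lambda_q(p)>0\}$ lies in $B(x_k(p),r_k(p))$. Thus (6) and (7) give
$$g(p,x_{k+1}(p))\le\mu_k(p)-\kappa'r_k(p)+\theta r_k(p)=\mu_{k+1}(p),$$
which completes the inductive step. Also,
$$\|x_{k+1}(p)-x_k(p)\|\le r_k(p)=\frac{\mu_k(p)-\mu_{k+1}(p)}{\gamma}.$$

The right-hand sides telescope. Hence $r_k(p)\to0$, and $x_k(p)$ converges to a point $\hat x(p)$ with
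$$\|\hat x(p)-x_k(p)\|\le\mu_k(p)/\gamma,\qquad \forall k\geq 0. \tag{8}$$
Since $\delta(p,x_k(p))\to\delta(p,\hat x(p))>0$, eventually $r_k(p)=\mu_k(p)/\kappa$. So $\mu_k(p)\to0$, and lower semicontinuity yields $g(p,\hat x(p))\le0$.

Given $q$ and $\epsilon>0$, choose $k$ with $\mu_k(q)<\gamma\epsilon$. By (8), $\hat x$ is within $\epsilon$ of the continuous mapping $x_k$ on a neighbourhood of $q$. Therefore $\hat x$ is continuous.

For general $\mu_0$, the set $P'=\{\mu_0>0\}$ is an open $F_\sigma$ subset of $P$, hence paracompact [9]. Construct $\hat x$ on $P'$ and put $\hat x=x_0$ elsewhere. The estimate $\|\hat x-x_0\|\le\mu_0/\gamma$ gives continuity at the points outside $P'$.

For the last assertion, apply the result to $((p,x),u)\mapsto F(p,u)$, with parameter space $P\times X$, $x_0(p,x)=x$ and $\mu_0=\phi$. ∎

Theorem 4.2 contains [17, Theorem 3.4]. The hypotheses of that theorem give (i)–(iii), together with $C$-concavity and points $z_q$ such that $\phi(q,z_q)<+\infty$. Take a locally finite partition of unity $(\lambda_q)$ subordinate to the open sets $\{\phi(\cdot,z_q)<\phi(q,z_q)+1\}$. Since $\phi(p,\cdot)$ is convex,
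$$x_0=\sum_q\lambda_qz_q,\qquad\mu_0=\sum_q\lambda_q\,(\phi(q,z_q)+1)$$
is an admissible starting pair. Without concavity, the same formulas work whenever $z_q$ can be chosen independently of $q$.

The averaging step comes from Michael [10]. Continuous retractions onto sublevel sets are known for continuous or locally Lipschitz functions under weak slope or Clarke gradient conditions [3, 4, 12]. Continuous global implicit functions for smooth equations are treated in [1]. Theorem 4.2 allows extended-valued, separately semicontinuous residuals, and its threshold and constant are optimal.

**Example 4.3** (Sharpness). Both parts are in the scalar case. We use the following fact: if $z=\sum\lambda_iu_i$ is a convex combination of points of an interval of radius $r$, then
$$\sum\lambda_i|u_i|-|z|\le\Big(\sum\lambda_i|u_i-z|^2\Big)^{1/2}\le r.$$
Hence $-|\cdot|$ satisfies (6) with $\theta=1$ at every scale.

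(i) Let $P=[0,1]$, $X=\mathbb R$ and
$$g(p,x)=\min\Big\{x+\frac1{1-p},\ -x+\frac1p\Big\},\qquad\text{where }\tfrac10=+\infty.$$
This function is finite and continuous, $\operatorname{inc}(F(p,\cdot);X)=2$ and $\operatorname{def}F\le1=\kappa$. Solutions are negative for $p=0$, positive for $p=1$, and never zero. So no continuous selection exists, and equality cannot be allowed in hypothesis (iv).

(ii) Let $0<\theta<\kappa$. On $\mathbb R^2$ with the maximum norm, put
$$g(x)=1-\theta|x_1|-(\kappa-\theta)x_2.$$
Then $\operatorname{inc}(F;X)=1+\kappa$ and $\operatorname{def}F\le\theta$. A continuous solution operator $s$ of rate $\gamma$ fixes the points $(\pm1/\theta,0)$. Some $x$ on the segment between them therefore has $s(x)_1=0$, which forces $s(x)_2\ge1/(\kappa-\theta)$. As $x_2=0$ and $\phi(x)\le1$, it follows that $\gamma\le\kappa-\theta$. In particular, the constant in (2) cannot always be approached by continuous operators.

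The construction in Theorem 4.2 gives no uniform modulus of continuity, because $\delta$ may be arbitrarily small. The next lemma removes the dependence on $\delta$ at the cost of a small additive error.

A *$\beta$-deformation* of $h:X\to\mathbb R$ is a continuous $\Phi:X\times[0,+\infty)\to X$ such that
$$\|\Phi(z,t)-z\|\le t,\qquad h(\Phi(z,t))\le h(z)-\beta t$$
for all $z$ and $t$. Let $\mathcal H(L,\beta)$ be the class of $L$-Lipschitz functions on $X$ that vanish at $0$ and have a $\beta$-deformation.

**Lemma 4.4.** *Let $X$ be a finite-dimensional normed space and let $L,\beta,R,\eta>0$. There is $M=M(X,L,\beta,R,\eta)$ with the following property. For every $h\in\mathcal H(L,\beta)$ there is an $M$-Lipschitz mapping $V:X\times[0,+\infty)\to X$ such that $\|V(z,t)\|\le t$ everywhere and*
$$h(z+V(z,t))\le h(z)-\beta t+\eta\qquad\text{for }\|z\|\le R,\ 0\le t\le R.$$

*Proof.* By the Arzelà–Ascoli theorem, the class is totally bounded in the uniform norm on $B(0,2R)$. Choose members $h_1,\dots,h_m$ of the class that form an $\eta/4$-net. Let $\Phi_j$ be a $\beta$-deformation of $h_j$, and put $\epsilon=\eta/(4L)$.

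On the compact set $Q=B(0,R)\times[0,R]$, approximate $\Phi_j(z,t)-z$ within $\epsilon$ by a globally Lipschitz mapping $W_j:X\times[0,+\infty)\to X$. Let $V_j(z,t)$ be the radial projection of $W_j(z,t)$ onto $B(0,t)$. Radial projection is 2-Lipschitz in the point and 1-Lipschitz in the radius, so $V_j$ is Lipschitz.

On $Q$ one has $\|W_j(z,t)\|\le t+\epsilon$, so the projection moves $W_j(z,t)$ by at most $\epsilon$. Thus $\|z+V_j(z,t)-\Phi_j(z,t)\|\le2\epsilon$, and
$$h_j(z+V_j(z,t))\le h_j(z)-\beta t+\eta/2\quad\text{on }Q.$$
Both arguments of $h_j$ here lie in $B(0,2R)$. Hence $V_j$ works for every $h$ within $\eta/4$ of $h_j$ on that ball. Let $M$ be the largest of the Lipschitz constants of $V_1,\dots,V_m$. ∎

**Theorem 4.5** (Lipschitz solution operators). *With reference to $(\mathrm{GE}_p)$, suppose that:*

*(i) $X$ is a finite-dimensional normed space and $P$ is a metric space of type $(N,c)$;*

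*(ii) $g$ is finite and $L$-Lipschitz on $P\times X$ (see Remark 1(iii));*

*(iii) $|\nabla_xg|\ge\kappa$ on all of $P\times X$, as happens when each $F(p,\cdot)$ is metrically $C$-increasing on $X$ with $\operatorname{inc}(F(p,\cdot);X)\ge1+\kappa$;*

*(iv) $\operatorname{def}F(p,\cdot)\le\theta<\kappa$ for each $p\in P$.*

*Then, for every $\gamma\in(0,\kappa-\theta)$, there is a solution operator of rate $\gamma$ that is $\Lambda$-Lipschitz on $P\times X$. The constant $\Lambda$ depends only on $X,N,c,L,\kappa-\theta$ and $\gamma$.*

*Proof.* Put $\beta=(\gamma+\kappa-\theta)/2$, so that $\gamma<\beta<\kappa-\theta$. The operator will be a composition of rescaled mappings from Lemma 4.4. Only a bounded number of them will act at any point, and the gap $\beta-\gamma$ will absorb their errors.

*Step 1: deformations.* Fix $p$. Apply Theorem 4.2, in the scalar case and with rate $\beta$, to
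$$((x,t),u)\mapsto g(p,u)-g(p,x)+\beta t.$$
The parameter is $(x,t)\in X\times[0,+\infty)$, and the starting pair is $x_0(x,t)=x$, $\mu_0(x,t)=\beta t$. The slope in $u$ is at least $\kappa$, and the defect is at most $\theta$ by (6). The result is a $\beta$-deformation $\Phi$ of $g(p,\cdot)$.

For any $\bar x\in X$ and $\rho>0$, the function
$$z\mapsto\frac{g(p,\bar x+\rho z)-g(p,\bar x)}{\rho} \tag{9}$$
therefore belongs to $\mathcal H(L,\beta)$. A deformation for it is $(\Phi(\bar x+\rho z,\rho t)-\bar x)/\rho$.

*Step 2: constants.* By Remark 2, $P\times X$ has a type $(N',c')$ depending only on $X,N,c$. Choose $\eta\in(0,1]$ with
$$4N'(1+2L)\eta\le\beta/\gamma-1. \tag{10}$$
Put $R=1+2/\gamma$, and take $M$ from Lemma 4.4.

*Step 3: splitting the residual.* For $j\in\mathbb Z$, let $\tau_j$ be the tent function that vanishes outside $(2^{j-1},2^{j+1})$, equals $2^j$ at $2^j$, and is affine on the two intervening intervals. Each $\tau_j$ is 2-Lipschitz, and $\sum_j\tau_j(w)=w$ for $w\ge0$.

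Let $(\psi_{j,i})_i$ be a partition of unity on $P\times X$ as in Definition 2.3, with $\sigma=\eta2^j$. For $\alpha=(j,i)$ define
$$\rho_\alpha=2^j,\qquad t_\alpha=\gamma^{-1}(\tau_j\circ\phi)\,\psi_{j,i}.$$
Then $\sum_\alpha t_\alpha=\phi/\gamma$. Since $\tau_j\le2^j$, every $t_\alpha$ is Lipschitz with the same constant
$$E=(2L+c'/\eta)/\gamma.$$

Call $\alpha$ *active* at $(p,x)$ if $t_\alpha(p,x)>0$. At most $2N'$ indices are active at any point. Discard those that are never active, and for each remaining $\alpha$ choose a point $(p_\alpha,x_\alpha)$ where it is active. If $\alpha$ is active at $(p,x)$, then
$$\tfrac12\rho_\alpha<\phi(p,x)<2\rho_\alpha,\qquad d(p,p_\alpha)\le\eta\rho_\alpha,\qquad\|x-x_\alpha\|\le\eta\rho_\alpha. \tag{11}$$

*Step 4: the operator.* Let $V_\alpha$ be given by Lemma 4.4 for the function (9) formed with $p_\alpha,x_\alpha,\rho_\alpha$. Set
$$T_\alpha(u,t)=u+\rho_\alpha V_\alpha\Big(\frac{u-x_\alpha}{\rho_\alpha},\frac{t}{\rho_\alpha}\Big).$$
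For all $u,u'\in X$ and $t,t'\ge0$,
$$\|T_\alpha(u,t)-u\|\le t,\qquad\|T_\alpha(u,t)-T_\alpha(u',t')\|\le(1+M)\|u-u'\|+M|t-t'|. \tag{12}$$
If $\|u-x_\alpha\|\le R\rho_\alpha$ and $t\le R\rho_\alpha$, then also
$$g(p_\alpha,T_\alpha(u,t))\le g(p_\alpha,u)-\beta t+\eta\rho_\alpha. \tag{13}$$

Fix a linear order on the indices. Let $\alpha_1<\dots<\alpha_m$ be those active at $(p,x)$, and define
$$u_0=x,\qquad u_k=T_{\alpha_k}(u_{k-1},t_{\alpha_k}(p,x)),\qquad s(p,x)=u_m.$$
The times $t_{\alpha_k}$ are always evaluated at the initial point $(p,x)$.

*Step 5: verification of (1).* Write $\phi=\phi(p,x)$. If $\phi=0$, no index is active and $s(p,x)=x\in\mathcal S(p)$.

Suppose $\phi>0$. By (12), $\|u_k-x\|\le\phi/\gamma$ for every $k$, which includes the required displacement bound. For $\alpha=\alpha_k$, (11) now gives
$$\|u_{k-1}-x_\alpha\|\le(2/\gamma+\eta)\rho_\alpha\le R\rho_\alpha,\qquad t_\alpha(p,x)\le R\rho_\alpha.$$
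So (13) applies. Replacing $p_\alpha$ by $p$ on both sides costs at most $2L\eta\rho_\alpha$, whence
$$g(p,u_k)\le g(p,u_{k-1})-\beta t_\alpha(p,x)+(1+2L)\eta\rho_\alpha.$$
Sum over $k$, using $m\le2N'$, $\rho_\alpha<2\phi$ and (10):
$$g(p,s(p,x))\le\phi-\frac\beta\gamma\phi+4N'(1+2L)\eta\phi\le0.$$

*Step 6: the Lipschitz estimate.* Let $(p,x)$ and $(p',x')$ be at distance $D$. List in increasing order all indices active at either point; there are at most $4N'$. Since $T_\alpha(\cdot,0)$ is the identity, both values of $s$ can be computed along this common list.

Let $e_k$ be the distance between the two $k$-th iterates. Then $e_0\le D$, and (12) gives $e_k\le(1+M)e_{k-1}+MED$. Equivalently,
$$e_k+ED\le(1+M)(e_{k-1}+ED).$$
Hence $s$ is Lipschitz with constant $\Lambda=(1+M)^{4N'}(1+E)$. ∎

Three ingredients of this proof have earlier sources. Composing local deformations with times given by a partition of unity is a device of nonsmooth critical point theory [4]. Covers of bounded multiplicity at dyadic scales are used for Lipschitz extension in [8]. Reducing all scales to finitely many models by compactness is an idea used by Tukia and Väisälä for quasiconformal extension [14]. Because of the compactness step, $\Lambda$ is uniform but not explicit.

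The last two examples show that neither the slope condition at feasible points nor the finite dimension of $X$ can be dropped. I do not know whether the restriction on $P$ is needed.

**Example 4.6** (Increase at infeasible points is not enough). Let $\epsilon=1/400$, and let $S$ be the graph, in the Euclidean plane, of
$$w(t)=\frac{\epsilon}{24}\sum_{k\ge0}2^{-k}\cos(2^kt).$$
Consider the scalar case with $g=\operatorname{dist}(\cdot,S)$. This function is 1-Lipschitz and has slope $1$ outside $\mathcal S=S$. We show that $\operatorname{def}F\le1/2$.

On an interval $I$, replace the terms with $2^k|I|\le1$ by first-order Taylor polynomials and the others by zero. The two errors in the series are at most $|I|$ and $2|I|$. So $w$ is within $\epsilon|I|/8$ of an affine function on $I$.

Given $x$ and a positive $\rho\ge g(x)$, take $I$ centred at $x_1$ with length $8\rho$, and let $\ell$ be the graph of that affine function. For $z\in B(x,\rho)$, the nearest points of $S$ lie within $2\rho$ of $z$, and hence that of $\ell$ lies within $3\rho$. All have abscissa in $I$, so
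$$|g-\operatorname{dist}(\cdot,\ell)|\le\epsilon\rho\quad\text{on }B(x,\rho). \tag{14}$$

Now let $A\subseteq B(x,r)$ be finite, $z\in\operatorname{conv}A$ and $d=g(x)$. If $r\ge\sqrt\epsilon\,d$, use (14) with $\rho=r/\sqrt\epsilon$. Convexity of $\operatorname{dist}(\cdot,\ell)$ gives (6) with $\theta=2\sqrt\epsilon$.

If $r<\sqrt\epsilon\,d$, use (14) with $\rho=d$. On $B(x,d/2)$ the function $\operatorname{dist}(\cdot,\ell)$ is positive, hence affine, with some gradient $e$. Choose $u\in A$ with $\langle e,z-u\rangle\le0$. Let $y\in S$ be nearest to $u$ and put $n=(u-y)/\|u-y\|$. Since $g(u)\ge d/2$, for every $v$,
$$g(u+v)\le\|u+v-y\|\le g(u)+\langle n,v\rangle+\|v\|^2/d.$$
Comparing this with (14) for all $v$ of norm $\sqrt\epsilon\,d$ yields $\|e-n\|\le3\sqrt\epsilon$. Taking $v=z-u$ then gives $g(z)\le g(u)+10\sqrt\epsilon\,r=g(u)+r/2$.

Thus Theorem 4.2 gives a continuous solution operator. A Lipschitz one would map a segment joining two points of $S$ onto a rectifiable path covering a subarc of $S$. Then $w$ would have bounded variation on an interval. This is impossible, since $w$ has no finite derivative at any point [6].

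**Example 4.7** (Failure in Hilbert space). In $X=L^2(\mathbb R)$, let $\zeta(\sigma)$ be the function $t\mapsto(2/\pi)^{1/4}e^{-(t-\sigma)^2}$. This is a smooth curve in the unit sphere $\mathbb S$, and $\langle\zeta(\sigma),\zeta(\sigma')\rangle=e^{-(\sigma-\sigma')^2/2}$. Consequently $\|\zeta'\|=1$, $\|\zeta''\|=\sqrt3$, $\langle\zeta,\zeta''\rangle=-1$, and
$$\|\zeta(\sigma)-\zeta(\sigma')\|\le0.3\ \Longrightarrow\ |\sigma-\sigma'|\le0.4. \tag{15}$$
We construct a function whose low sublevel sets follow longer and longer pieces of this curve.

Put $q(\tau)=\sqrt{1+(\tau^+)^2}-1$ and
$$m(\tau,v)=\max_{0\le\sigma\le1}\langle v,\zeta(\sigma q(\tau))\rangle,\qquad(\tau,v)\in\mathbb R\times\mathbb S.$$
If $\tau>0$ and $m>0.995$, the maximizer is unique. Otherwise two maximizing points of the curve would lie within $0.1$ of $v$. By (15), the arc between them would lie within $0.5$ of $v$. On that arc $\langle v,\zeta''\rangle\le-1+\sqrt3/2<0$, so $\langle v,\zeta\rangle$ would be strictly concave and maximal at both ends, a contradiction.

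For $\tau\le0$ one has $q=q'=0$, so all maximizers give the same derivative in $(\tau,v)$. By Danskin's rule for a maximum over a compact set, $m$ is $C^1$ on $\{\tau<0\}\cup\{m>0.995\}$. There $|\partial_\tau m|\le1$, and the gradient of $m$ along $\mathbb S$ has norm $\sqrt{1-m^2}$.

Let $\chi:\mathbb R\to[0,1]$ be $C^1$, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,+\infty)$. Define
$$\xi(m)=1-2\Big(\frac{(m-0.996)^+}{0.004}\Big)^2,\qquad\Xi(\lambda,m)=\lambda\xi(m)-(1-\lambda)m,$$
and $\psi(\tau,v)=\Xi(\chi(\tau),m(\tau,v))$. Since $\psi=1$ on $\{\tau>-1,\ m<0.996\}$, the function $\psi$ is $C^1$ everywhere. Its first derivatives are bounded, and $|\psi|\le1$.

On $[0,1]\times[-1,1]$ one has $\Xi(\lambda,\pm1)=\mp1$, and $\partial_m\Xi$ vanishes only where $\Xi=1$. By compactness, there is $b>0$ with $\Xi^2+(1-m^2)(\partial_m\Xi)^2\ge b^2$. For small $\epsilon>0$, set
$$h(x)=\|x\|\,\psi(\epsilon\log\|x\|,\ x/\|x\|),\qquad h(0)=0.$$
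Near the origin $h(x)=-\langle x,\zeta(0)\rangle$, so $h$ is $C^1$ on $X$. Splitting the gradient into radial and tangential parts gives
$$\|\nabla h\|^2=(\psi+\epsilon\partial_\tau\psi)^2+(1-m^2)(\partial_m\Xi)^2.$$
Thus $h$ is Lipschitz, and $\|\nabla h\|\ge b/2$ if $\epsilon$ is small enough. By Example 3.4, the scalar problem $g(p,x)=h(x)+p$, with $P=\mathbb R$, has defect zero. It satisfies every hypothesis of Theorem 4.5 except $\dim X<\infty$.

Suppose that a $\Lambda$-Lipschitz solution operator $s$ exists, of any rate. Let $p\ge1$ and $q_p=q(\epsilon\log p)$. Every $x\in\mathcal S(p)$ has $\|x\|\ge p$ and $\psi<0$, so $x/\|x\|$ is within $0.1$ of the curve. The points $p\zeta(0)$ and $p\zeta(q_p)$ belong to $\mathcal S(p)$.

Apply $s(p,\cdot)$ to the segment between these points and then normalize. Normalization is $(1/p)$-Lipschitz on $\{\|x\|\ge p\}$. We obtain a path of length at most $2\Lambda$ from $\zeta(0)$ to $\zeta(q_p)$ that stays within $0.1$ of the curve.

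Divide this path into at most $20\Lambda+1$ pieces of length at most $0.1$. Replace each interior division point by a point of the curve within $0.1$ of it. Consecutive points are then within $0.3$, so (15) yields $q_p\le0.4(20\Lambda+1)$. This fails for large $p$.

## 5. Applications to optimization

In this section the hypotheses of Theorem 4.5 are in force. A *decision rule* is a mapping $x$ from $P$, or from a subset of $P$, into $X$. It is *feasible* if $x(p)\in\mathcal S(p)$ throughout its domain.

### 5.1. Existence and extension of Lipschitz decision rules

**Theorem 5.1.** *There is a feasible Lipschitz decision rule on $P$. Moreover, every feasible $\ell$-Lipschitz rule on a nonempty subset of $P$ extends to a feasible Lipschitz rule on $P$. The constant of the extension depends only on $\ell,X,N,c,L$ and $\kappa-\theta$.*

*Proof.* Take $s$ from Theorem 4.5 with $\gamma=(\kappa-\theta)/2$. The rule $p\mapsto s(p,0)$ proves the first assertion.

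For the second, extend the given rule coordinatewise by McShane's formula. This gives a mapping $\tilde x:P\to X$ whose Lipschitz constant depends only on $\ell$ and $X$. The rule $p\mapsto s(p,\tilde x(p))$ is feasible and Lipschitz. It agrees with the given rule because $s(p,\cdot)$ fixes $\mathcal S(p)$. ∎

### 5.2. Penalization over decision rules

Let $\varphi:P\times X\to\mathbb R$ be $\ell$-Lipschitz in $x$, and put $\varphi_\lambda=\varphi+\lambda\phi$. An error bound yields exact penalization for each fixed parameter, as in [15, Section 5.2]. A solution operator also preserves regularity in the parameter.

**Theorem 5.2** (Exact penalization). *Let $\lambda>\ell/(\kappa-\theta)$, and let $\mathcal D$ be either the class of continuous rules or the class of Lipschitz rules on $P$. For every $x\in\mathcal D$ there is a feasible $\hat x\in\mathcal D$ with*
$$\varphi(p,\hat x(p))\le\varphi_\lambda(p,x(p)),\qquad\forall p\in P.$$
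*Consequently,*
$$\inf_{\substack{x\in\mathcal D\\ x\ \mathrm{feasible}}}\ \sup_{p\in P}\varphi(p,x(p))=\inf_{x\in\mathcal D}\ \sup_{p\in P}\varphi_\lambda(p,x(p)).$$

*Proof.* Choose $\gamma\in(0,\kappa-\theta)$ with $\ell/\gamma\le\lambda$, and take $s$ from Theorem 4.5. The rule $\hat x(p)=s(p,x(p))$ is feasible and belongs to $\mathcal D$. By (1),
$$\varphi(p,\hat x(p))\le\varphi(p,x(p))+\frac{\ell}{\gamma}\,\phi(p,x(p))\le\varphi_\lambda(p,x(p)).$$
This shows that the first infimum is at most the second. The reverse inequality holds because $\varphi_\lambda=\varphi$ along feasible rules. ∎

## References

[1] A.V. Arutyunov, S.E. Zhukovskiy, On global solvability of nonlinear equations with parameters (in Russian), *Dokl. Ross. Akad. Nauk Mat. Inform. Protsessy Upr.* 496 (2021), 68–72.

[2] D. Azé, J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, *ESAIM Control Optim. Calc. Var.* 10 (2004), 409–425.

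[3] H. Ben-El-Mechaiekh, W. Kryszewski, Equilibria of set-valued maps on nonconvex domains, *Trans. Amer. Math. Soc.* 349 (1997), 4159–4179.

[4] J.-N. Corvellec, M. Degiovanni, M. Marzocchi, Deformation properties for continuous functionals and critical point theory, *Topol. Methods Nonlinear Anal.* 1 (1993), 151–171.

[5] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.

[6] G.H. Hardy, Weierstrass's non-differentiable function, *Trans. Amer. Math. Soc.* 17 (1916), 301–325.

[7] J.-B. Hiriart-Urruty, Tangent cones, generalized gradients and mathematical programming in Banach spaces, *Math. Oper. Res.* 4 (1979), 79–97.

[8] U. Lang, T. Schlichenmaier, Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions, *Int. Math. Res. Not.* 2005, no. 58, 3625–3655.

[9] E. Michael, A note on paracompact spaces, *Proc. Amer. Math. Soc.* 4 (1953), 831–838.

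[10] E. Michael, Paraconvex sets, *Math. Scand.* 7 (1959), 372–376.

[11] H.V. Ngai, D.T. Luc, M. Théra, Approximate convex functions, *J. Nonlinear Convex Anal.* 1 (2000), 155–176.

[12] D. Pokorný, J. Rataj, L. Zajíček, On the structure of WDC sets, arXiv:1703.09520.

[13] H. Rådström, An embedding theorem for spaces of convex sets, *Proc. Amer. Math. Soc.* 3 (1952), 165–169.

[14] P. Tukia, J. Väisälä, Quasiconformal extension from dimension $n$ to $n+1$, *Ann. of Math.* 115 (1982), 331–348.

[15] A. Uderzo, On some generalized equations with metrically $C$-increasing mappings: solvability and error bounds with applications to optimization, arXiv:1804.09577.

[16] A. Uderzo, On the quantitative solution stability of parameterized set-valued inclusions, arXiv:2003.03153.

[17] A. Uderzo, On some global implicit function theorems for set-valued inclusions with applications to parametric vector optimization, arXiv:2405.01123.

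[18] A. Uderzo, Marginal analysis of convex optimization problems with set-valued inclusion constraints, arXiv:2412.04155.
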